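# The Cost of Replicating the Queries in Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An active learner produces a hypothesis by running an adaptive experiment. Replicable active learning has so far required only the hypothesis to agree across runs. We ask what it costs to replicate the experiment as well, so that two runs make the same label queries. For finite classes, we determine the worst-case label complexity at every noise level, up to logarithmic factors. When the noise rate $\nu$ exceeds the accuracy $\varepsilon$, it is $\big(\Theta(\nu/\varepsilon)^{4/3}+(\nu/\varepsilon)^2\big)\log^2|C|/\rho^2$, where $\Theta$ is the disagreement coefficient and $\rho$ is the replicability parameter. Our algorithm improves the agnostic bound of Hira, Kau and Sorrell by at least a factor of $\Theta$ while meeting the stronger requirement. Our lower bound shows that replicating the queries can cost polynomially more than replicating the hypothesis.

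## 1 Introduction

Active learning saves labels by using earlier answers to decide where to look next. The learner therefore designs its own study. In a medical application, it decides which groups of patients are tested, and how many from each group.

Replicability (Impagliazzo et al., 2022) asks that two runs with shared randomness and independent data return the same result with high probability. Hira, Kau and Sorrell (2024) brought this requirement to active learning with the RepliCAL and ReplicA² algorithms. Their analysis compares only the final version spaces. The earlier version spaces, which determine where labels are requested, may differ. Two teams can thus reach the same classifier through different studies, and neither can confirm that the other's sampling decisions were the ones the method would prescribe again.

In this work we require the queries to replicate too. We call this *query replicability*, and we determine its cost.

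### 1.1 Our Results

Let $L=\ln|C|$ and $\kappa=\nu/\varepsilon$, and define

$$
\Lambda(L)=\Theta L+\frac{L^2}{\rho^2}\big(\Theta\, g_L(\kappa)+\kappa^2\big),
\qquad
g_L(\kappa)=\begin{cases}\min\{L\kappa^2,\kappa\},&\kappa\le1,\\ \kappa^{4/3},&\kappa\ge1.\end{cases}
$$

Theorem 1 gives a proper query-replicable learner with $\tilde O(\Lambda(L))$ labels for every finite class. Theorem 2 gives a matching worst-case lower bound, even for improper learners. There are four regimes.

| Noise level | Label complexity, up to logarithms |
|---|---|
| $\kappa\le\rho/L$ | $\Theta L$ |
| $\rho/L\le\kappa\le1/L$ | $\Theta L^3\kappa^2/\rho^2$ |
| $1/L\le\kappa\le1$ | $\Theta L^2\kappa/\rho^2$ |
| $\kappa\ge1$ | $(\Theta\kappa^{4/3}+\kappa^2)L^2/\rho^2$ |

To see where the exponent $4/3$ comes from, ignore $L$ and suppose the noise lies in $k$ regions hidden among $\Theta k$. The learner can locate these regions replicably and then focus on them, at a cost of about $\Theta k^2/\rho^2$. It can instead sample all regions intensively, at a cost of about $\Theta\kappa^2/(k\rho^2)$. The cheaper option is most expensive at $k=\kappa^{2/3}$.

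If only the hypothesis must replicate, the regions can be located non-replicably. For $\kappa\ge1$, the term containing $\Theta$ then drops to $\Theta L^{3/2}\kappa/\rho$ (Proposition 1).

Like Hira, Kau and Sorrell, we treat unlabeled data as free and give the learner bounds on $\nu$ and $\Theta$. Our guarantees apply to distributions satisfying those bounds.

### 1.2 Related Work

Building on CAL (Cohn et al., 1994) and A² (Balcan et al., 2009), Hira, Kau and Sorrell replicate the hypothesis with $\tilde O(\Theta L^2/\rho^2)$ labels in the realizable setting and $\tilde O(\Theta^2(1+\kappa^2)L^2/\rho^2)$ in the agnostic setting. Passive replicable learning of finite classes is studied by Bun et al. (2023) and Zhang (2026). Hopkins, Impagliazzo and Ye (2025) allow the runs to share unlabeled examples.

Without replicability, $\Omega(\kappa^2)$ labels are necessary (Kääriäinen, 2006). Hanneke (2025) removed $\Theta$ from the leading term by isolating pairwise disagreement regions for extra sampling. Our covering step is inspired by this idea. We select hypotheses by exponential weights and correlated sampling, as in Hopkins, Liu, Ye and Yoshida (2025) and Zhang (2026). Zhang also estimates errors through the mistakes of a reference hypothesis.

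Requiring identical actions is standard for replicable bandits (Esfandiari et al., 2023). The closest lower bounds are the regret bounds of Deb and Banerjee (2026). Two ideas in our proof appear in their work: charging the cost of an arm to an anchor instance, and using the orthogonality of scores along a fixed action sequence. We combine them with sparse, nonuniform priors that respect a noise budget. Our $L^2\kappa^2/\rho^2$ term parallels the many-coin lower bounds of Hopkins et al. (2024).

### 1.3 Organization

Section 2 defines the model. Section 3 presents the algorithm. Section 4 gives the lower bound and the separation from ordinary replicability, and Section 5 concludes. All proofs are in the appendices.

## 2 Background

### 2.1 Active Learning Theory

Let $C$ be a finite class of functions $X\to\{0,1\}$ with $|C|\ge3$. After merging points that no hypothesis distinguishes, we may take $X$ finite. Let $D$ be a distribution on $X\times\{0,1\}$ with marginal $P$. Write

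$$
\mathrm{err}(h)=\Pr_D[h(x)\ne y],\qquad d_P(h,h')=P(h\ne h'),\qquad B(h,r)=\{h'\in C:d_P(h,h')\le r\}.
$$

For $V\subseteq C$, let $DIS(V)$ be the set on which two members of $V$ disagree.

Fix $\nu\ge0$, $\varepsilon>0$ and $1\le\Theta\le1/(\nu+\varepsilon)$. We call $D$ **admissible** if some error minimizer $h^*\in C$ satisfies

$$
\mathrm{err}(h^*)\le\nu,\qquad P\big(DIS(B(h^*,r))\big)\le\Theta r\quad\text{for all }r\ge\nu+\varepsilon.
$$

This is the truncated disagreement coefficient of Hanneke (2007). Hira, Kau and Sorrell take the supremum over all $r>0$, so our upper bounds also hold for their coefficient.

A **query** is a distribution $w$ on the support of $P$. It costs one label, and its answer is a fresh pair $x\sim w$, $y\sim D(\cdot\mid x)$. For example, CAL and A² use $w=P(\cdot\mid DIS(V))$. Label complexity is the maximum number of queries. We assume that $P$ is known. Appendix B.6 replaces this assumption by finitely many unlabeled examples.

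The notation $\tilde O$ hides factors polylogarithmic in $L$, $1/\varepsilon$, $1/\rho$ and $1/\delta$.

### 2.2 Replicability in Learning

The **transcript** of a run is its sequence of queries together with its output. It does not include the answers.

**Definition.** A learner is **query-replicable** with parameters $\varepsilon,\delta,\rho\in(0,1)$ if, for every admissible $D$:

1. its output has error at most $\mathrm{err}(h^*)+\varepsilon$ with probability at least $1-\delta$;
2. two runs with the same random seed and independent data have the same transcript with probability at least $1-\rho$.

It is **output-replicable** if only the outputs must agree in condition 2.

**Replicable selection.** Let $\mathcal H$ be a finite set, $s:\mathcal H\to\mathbb R$ and $\lambda>0$. Draw independent standard exponential variables $E_h$ from the seed, and set

$$
\mathrm{Sel}_\lambda(s)=\arg\min_{h\in\mathcal H}E_he^{\lambda s(h)}.
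$$

This selects $h$ with probability proportional to $e^{-\lambda s(h)}$.

**Lemma 1.** *Let $\hat s$ be a random function independent of $(E_h)$. Suppose that, for each $h$, the quantity $\lambda(\hat s(h)-s(h))$ is a sum of independent mean-zero variables in $[-\frac12,\frac12]$ with total variance at most $v$. Then*

*(a)* $\Pr[\mathrm{Sel}_\lambda(\hat s)\ne\mathrm{Sel}_\lambda(s)]\le3\sqrt v$;

*(b)* $\Pr[s(\mathrm{Sel}_\lambda(\hat s))>\min s+\alpha]\le|\mathcal H|e^{4v-\lambda\alpha}$ *for all $\alpha>0$.*

## 3 Query-Replicable Active Learning

### 3.1 Algorithm

Set

$$
H=\Big\lceil\log_2\frac{384L}{\varepsilon\rho}\Big\rceil,\qquad
\sigma=\frac{\rho}{16H^2},\qquad
\beta=\frac{\min\{\rho,\delta\}}{16H^2},\qquad
\ell=\ln\frac{|C|}{\beta}.
$$

Answers influence the transcript only through calls to $\mathrm{Sel}$. Each call uses fresh answers and its own part of the seed.

The first stage finds a hypothesis $f$ of error $O(\nu+\varepsilon)$. It queries shared points repeatedly and clips their average labels, so that points with little noise contribute almost no variance.

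> **Algorithm 1: Localize**
>
> Start with a fixed $f\in C$ and $r=1$. While $r>\max\{\varepsilon,384\nu\}$:
>
> 1. Set $V=B(f,2r)$, $m=\lceil192\ell/r\rceil$, $K=6\nu m$ and $n=\lceil36\ln(2m/\beta)+\min\{K,K^2\}/\sigma^2\rceil$.
> 2. Draw $x_1,\dots,x_m\sim P$ independently using the seed. If more than $8\Theta rm$ lie in $DIS(V)$, halt the learner and output $f$.
> 3. Query each $x_i\in DIS(V)$ exactly $n$ times. With $\bar y_i$ the average label, let $z_i$ be $3\bar y_i-1$ clipped to $[0,1]$.
> 4. For $h\in V$, set $\hat s(h)=\sum_{i:x_i\in DIS(V)}|h(x_i)-z_i|$.
> 5. Set $f\leftarrow\mathrm{Sel}_{1/2}(\hat s)$ and $r\leftarrow r/2$.
>
> Return $f$.

Given $f$, define $A_h=\{x:h(x)\ne f(x)\}$ and $N(E)=\Pr_D[x\in E,\ y\ne f(x)]$. Then

$$
\mathrm{err}(h)-\mathrm{err}(f)=P(A_h)-2N(A_h).\tag{1}
$$

From $n$ answers to the query $P(\cdot\mid Z)$, form

$$
\hat N_Z(E)=\frac{P(Z)}n\,\#\{j:x_j\in E,\ y_j\ne f(x_j)\}.
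$$

This is a sum of independent terms in $[0,P(Z)/n]$, with

$$
\mathbb E\hat N_Z(E)=N(E\cap Z),\qquad \mathrm{Var}\,\hat N_Z(E)\le P(Z)N(E\cap Z)/n.\tag{2}
$$

If $P(Z)=0$, we make no queries and set $\hat N_Z=0$.

The second stage builds regions $U_i$, each a union of fewer than $2^i$ sets $A_h$. Outside $U_i$, every $A_h$ carries little of the measure $N$. By (2), sampling these regions separately reduces the variance for all remaining hypotheses at once.

> **Algorithm 2: Query-replicable learner**
>
> 1. Obtain $f$ from Localize. If $384\nu\le\varepsilon$, return $f$.
> 2. Set $r=384\nu$, $V=B(f,3r)$, $R=DIS(V)$ and $J=\lceil\frac23\log_2(r/\varepsilon)\rceil$. If $P(R)>5\Theta r$, return $f$.
> 3. For $i=1,\dots,J$, start with $U_i=\emptyset$. For $j=i-1,\dots,0$:
>    - Form $\hat N_R$ from $\lceil5\Theta4^i\ell^2/\sigma^2\rceil$ queries.
>    - Give each tuple $(h_1,\dots,h_{2^j})\in V^{2^j}$ the loss $-\hat N_R(W\setminus U_i)$, where $W=\bigcup_aA_{h_a}$.
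>    - Select a tuple with $\lambda=2^i\ell/r$, and add its set $W$ to $U_i$.
> 4. Set $Z_i=U_i\setminus\bigcup_{j<i}U_j$ for $i\le J$, and $Z_{J+1}=R\setminus\bigcup_{j\le J}U_j$.
> 5. Set $\lambda=2\ell/\varepsilon$ and $r_i=i2^{1-i}r$. Form each $\hat N_{Z_i}$ from $\lceil4(J+1)\lambda^2P(Z_i)r_i/\sigma^2+4\lambda P(Z_i)\rceil$ queries.
> 6. Return $\mathrm{Sel}_\lambda(\hat s)$ over $V$, where $\hat s(h)=P(A_h)-2\sum_i\hat N_{Z_i}(A_h)$.

### 3.2 Theoretical Analysis

**Theorem 1.** *For every finite class $C$, Algorithm 2 is a proper query-replicable learner with label complexity $\tilde O(\Lambda(L))$.*

The **ideal choice** of a selection is its result when $\hat s$ is replaced by its expectation over the answers. It depends only on $D$, the seed and the earlier selections. We prove Theorem 1 through three lemmas, each establishing accuracy and agreement with the ideal choice for one stage. Throughout, $D$ is admissible and probabilities are conditional on the preceding history.

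**Lemma 2.** *Suppose a round of Localize starts with $\mathrm{err}(f)\le r$. Except with probability $5\beta$, it does not halt and selects a hypothesis of error at most $r/2$. It departs from the ideal choice with probability at most $3\sigma$.*

**Lemma 3.** *Suppose $\mathrm{err}(f)\le r$ in Step 2. Then $P(R)\le5\Theta r$, and $V$ contains every hypothesis of error at most $\nu+\varepsilon$. For each $i$, except with probability $i\beta$,*

$$
\max_{h\in V}N(A_h\setminus U_i)\le(i+1)2^{-i}r.\tag{3}
$$

*Each selection in Step 3 departs from its ideal choice with probability at most $3\sigma$.*

**Lemma 4.** *Suppose also that (3) holds for all $i\le J$. Then the output has error at most $\mathrm{err}(h^*)+\varepsilon$ except with probability $\beta$. It departs from the ideal choice with probability at most $3\sigma$.*

The proofs, and the count of labels, are in Appendix B.

## 4 Lower Bound

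### 4.1 Hard Instances

Fix positive integers $d,k,q,u$. The domain has $M=dk$ **blocks**, each containing $q$ **arms**. An arm is an ordered list of $u$ points, each of mass $\mu/u$. The remaining mass lies on one extra point with label $0$.

A hypothesis chooses at most $d$ blocks, one arm in each, and a prefix of each chosen arm. It labels those prefixes $1$ and everything else $0$. Thus

$$
\ln|C|\le d\ln(ekqu).\tag{4}
$$

We always choose $qM\mu\le\Theta(\nu+\varepsilon)$, so any distribution with optimal error at most $\nu$ is admissible.

A point with **angle** $\phi\in[0,\pi/2]$ has label $1$ with probability $\sin^2\phi$. The state of block $b$ consists of an **active arm** and a number $t_b\in[0,\tau]$. Points in inactive arms have a baseline angle $\phi_0$. The $j$th point of the active arm has angle

$$
\phi_0+\min\{\pi/2,\ (t_b-(j-1)\pi/2)_+\}.
$$

Increasing $t_b$ therefore changes one point at a time. At $t_b=0$, the active arm looks like the others.

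The blocks have independent states. The active arm is uniform, and $t_b$ is drawn independently from a common law. This law has mass at least $1/4$ at $0$, possibly an atom at $\tau$, and a density $p$ on $(0,\tau)$. We also fix a set $\Gamma\subseteq(0,\tau]$ of positive probability.

An output **marks** block $b$ if it labels more than half of the active arm $1$. The other blocks are **safe for $b$** if their states give an admissible distribution for every state of $b$.

### 4.2 Theoretical Analysis

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $\rho,\delta\le1/100$, let $200\le\Theta\le1/(\nu+\varepsilon)$, and let $d\ge1$ be an integer. There are a marginal $P$ and a class with $\ln|C|\le d\ln\frac6{\varepsilon^2\rho}$ on which every query-replicable learner needs at least $c\Lambda(d)$ labels. This holds even for improper learners that know $P$.*

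All four regimes follow from one lemma, applied with different laws for $t_b$.

**Lemma 5.** *Consider a query-replicable learner with $\rho\le1/100$ and label complexity $n$. Suppose that, for a uniformly random block $b$,*

$$
\Pr[b\text{ marked}\mid t_b=0]\le0.1,\qquad\Pr[b\text{ unmarked}\mid t_b\in\Gamma]\le0.1.\tag{5}
$$

*(a) Then $n\ge qM/5$.*

*(b) Suppose also that the other blocks are safe for $b$ with probability at least $0.99$, and that $\mathcal I=\int_0^\tau dt/p(t)$ is finite. Then*

$$
n\ge10^{-5}\,\frac{qM^2}{\rho^2\mathcal I}.
$$

When $t_b=0$, the learner cannot identify the active arm, so it samples that arm lightly. As $t_b$ grows, accuracy forces the likely transcript to change. The probability of the old transcript depends on $t_b$ only through those few samples, so it can only fall slowly. While it falls, two runs often disagree. Appendix C makes this precise.

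### 4.3 Comparison to Output Replicability

A small change to Algorithm 2 shows that the term $\Theta\kappa^{4/3}/\rho^2$ is due to replicating the queries.

**Proposition 1.** *For $\kappa\ge1$, every finite class has an output-replicable learner with label complexity*

$$
\tilde O\Big(\frac{\Theta L^{3/2}\kappa}{\rho}+\frac{L^2\kappa^2}{\rho^2}\Big).
$$

Take $d=1$, $\delta=1/100$ and $\Theta=1/(\nu+\varepsilon)$ in Theorem 2. As $\varepsilon\to0$, we obtain the following separations on classes of size $\mathrm{poly}(1/\varepsilon)$.

| Parameters | Output-replicable | Query-replicable |
|---|---|---|
| $\nu=\sqrt\varepsilon,\ \rho=1/100$ | $\tilde O(\varepsilon^{-1})$ | $\Omega(\varepsilon^{-7/6})$ |
| $\nu=\rho=\varepsilon$ | $\tilde O(\varepsilon^{-2})$ | $\Omega(\varepsilon^{-3})$ |

Replicating the queries can therefore change the exponent of $1/\varepsilon$ even when $\rho$ is constant.

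## 5 Conclusions and Future Work

We determined, up to logarithms, the worst-case number of labels needed to replicate both an active learner's hypothesis and its queries. The requirement is essentially free when $\nu\le\varepsilon\rho/L$. Above that threshold, the factors $\Theta$ and $1/\rho^2$ must multiply.

Several questions remain. Our algorithm is not computationally efficient. For unknown marginals it uses a number of unlabeled examples polynomial in $|X|$, and we do not know whether the same label bound is possible with a number polynomial in $L$ instead. Our lower bound extends to the untruncated disagreement coefficient at high noise (Appendix C.2), but we have not proved this at low noise. Finally, it would be interesting to characterize the cost for each individual class.

## A Symbols

| Symbol | Description |
|---|---|
| $L,\ \kappa$ | Logarithm of the class size, and $\nu/\varepsilon$ |
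| $\sigma,\ \beta$ | Replicability and failure parameters for one selection |
| $A_h$ | Set on which $h$ and $f$ disagree |
| $N(E)$ | Probability that $x\in E$ and $f$ errs |
| $U_i,\ Z_i$ | Covering regions and the resulting partition |
| $M,\ q,\ u,\ \mu$ | Number of blocks, arms per block, points per arm, and arm mass |
| $t_b,\ p,\ \mathcal I$ | Parameter of block $b$, its density, and $\int1/p$ |

## B Query-Replicable Active Learning

### B.1 Proof of Lemma 1

Let $a_h=e^{-\lambda s(h)}$, $\hat a_h=e^{-\lambda\hat s(h)}$ and $Q_h=\hat a_h/a_h$. Since $e^z\le1+z+z^2$ for $|z|\le1$, we have $\mathbb EQ_h^{\pm2}\le e^{4v}$. Jensen's inequality gives $\mathbb EQ_h\ge1$.

(a) Given $\hat s$, both selections return $h$ with probability

$$
\Big(\sum_g\max\{a_g/a_h,\ \hat a_g/\hat a_h\}\Big)^{-1}\ge\frac{\min\{a_h,\hat a_h\}}{\sum_g\max\{a_g,\hat a_g\}}.
$$

They therefore differ with probability at most $\sum_ha_h|Q_h-1|/\sum_ha_h$. We may assume $v\le1/9$. Then $\mathbb E|Q_h-1|\le\sqrt{e^{4v}-1}\le3\sqrt v$.

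(b) Let $g$ minimize $s$, and suppose $s(h)>s(g)+\alpha$. By Cauchy–Schwarz, $h$ is selected with probability at most

$$
\mathbb E[\hat a_h/\hat a_g]\le e^{-\lambda\alpha}\,\mathbb E[Q_h/Q_g]\le e^{4v-\lambda\alpha}.
$$

Sum over $h$. ∎

### B.2 Proof of Lemma 2

Since $d_P(f,h^*)\le r+\nu\le2r$, we have $h^*\in V\subseteq B(h^*,4r)$. Hence $P(DIS(V))\le4\Theta r$.

Call $x$ *noisy* if $\Pr[y\ne h^*(x)\mid x]>1/6$, and *quiet* otherwise. The noisy points have mass at most $6\nu$. The number $Y$ of noisy $x_i$ therefore satisfies $\mathbb EY\le K\le mr/64$. For a queried quiet point, Hoeffding's inequality gives

$$
\Pr[z_i\ne h^*(x_i)]\le e^{-n/18}\le\beta^2/(4m).\tag{6}
$$

**Accuracy.** We have $mr\ge192\ell$. By (6) and Chernoff bounds, each of the following fails with probability at most $\beta$:

1. At most $8\Theta rm$ points lie in $DIS(V)$.
2. Every queried quiet point has $z_i=h^*(x_i)$.
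3. $Y\le mr/32$.
4. Every $h\in V$ with $d_P(h,h^*)>r/4$ disagrees with $h^*$ on at least $mr/8$ of the points.

On these events, each $h$ in item 4 satisfies $\hat s(h)-\hat s(h^*)\ge mr/8-2Y\ge mr/16$. The probability of selecting any such $h$ is at most $|C|e^{-mr/32}\le\beta$. Every other $h\in V$ has error at most $\nu+r/4\le r/2$.

**Replicability.** Condition on the points. The map $\bar y_i\mapsto z_i$ is $3$-Lipschitz, so $\mathrm{Var}\,z_i\le9/(4n)$. For quiet points, (6) gives $\mathrm{Var}\,z_i\le\beta^2/(4m)$. Lemma 1 therefore applies with $v=9Y/(16n)+\beta^2/16$.

Since $Y$ is a nonnegative integer, $\mathbb E\sqrt Y\le\min\{K,\sqrt K\}\le\sigma\sqrt n$. Averaging Lemma 1(a) over the points bounds the probability of departure by $\frac94\sigma+\frac34\beta\le3\sigma$. ∎

### B.3 Proof of Lemma 3

Here $r\ge\max\{\nu,\varepsilon\}$. A hypothesis of error at most $\nu+\varepsilon$ is within $3r$ of $f$, so it lies in $V$. Also $V\subseteq B(h^*,5r)$, which gives $P(R)\le5\Theta r$. Note that $R=\bigcup_{h\in V}A_h$ and $N(X)\le r$.

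Fix $i$. By (2), each selection used to build $U_i$ satisfies the assumptions of Lemma 1 with $v\le\sigma^2$. Part (a) gives the claim about ideal choices.

Set $\alpha_j=2^{j+1-i}r$, so that $\lambda\alpha_j=2^{j+1}\ell$. By part (b), selection $j$ is within $\alpha_j$ of optimal except with probability

$$
|C|^{2^j}\exp(4v-2^{j+1}\ell)\le\beta.\tag{7}
$$

This inequality needs only $4v\le2^j\ell$. Assume that all $i$ selections succeed.

Let $F(k,U)$ be the maximum of $N(W\setminus U)$ over unions $W$ of at most $k$ sets $A_h$ with $h\in V$. Suppose selection $j$ adds $W$ to the current region $U$, and put $F_0=F(2^j,U)$. Any union $W'$ of at most $2^j$ such sets satisfies $N(W'\setminus(U\cup W))\le F_0$. It also satisfies

$$
N(W'\setminus(U\cup W))=N((W'\cup W)\setminus U)-N(W\setminus U)\le F(2^{j+1},U)-F_0+\alpha_j.
$$

Averaging these two bounds gives

$$
F(2^j,U\cup W)\le\tfrac12\big(F(2^{j+1},U)+\alpha_j\big).
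$$

Initially $F(2^i,\emptyset)\le r$. By induction, the region $U$ after selection $j$ satisfies

$$
F(2^j,U)\le(i-j+1)2^{j-i}r.\tag{8}
$$

Taking $j=0$ proves (3). ∎

### B.4 Proof of Lemma 4

The sets $Z_i$ partition $R$. By (1) and (2), $\mathbb E\hat s(h)=\mathrm{err}(h)-\mathrm{err}(f)$.

For each $h\in V$ we have $N(A_h\cap Z_i)\le r_i$. For $i=1$ this follows from $N(X)\le r$. For $i>1$ it follows from (3), because $Z_i$ is disjoint from $U_{i-1}$.

By (2) and the sample sizes in Step 5, each $Z_i$ contributes at most $\sigma^2/(J+1)$ to the variance of $\lambda\hat s(h)$. Each centered summand has absolute value at most $1/2$. Lemma 1 applies with $v=\sigma^2$, and part (a) gives the bound $3\sigma$. Since $h^*\in V$, part (b) bounds the probability of excess error above $\varepsilon$ by $|C|e^{4\sigma^2-2\ell}\le\beta$. ∎

### B.5 Proof of Theorem 1

Localize has at most $H$ rounds, and $J\le H$. There are therefore at most $H+H(H+1)/2+1\le H^2$ selections. By Lemmas 2–4, accuracy fails with probability at most $5\beta H^2\le\delta$.

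Consider the run that makes every ideal choice. Its transcript depends only on $D$ and the seed. By a union bound over the first selection that is inaccurate or departs from its ideal choice, a real run has a different transcript with probability at most $H^2(5\beta+3\sigma)\le\rho/2$. Two real runs thus agree with probability at least $1-\rho$.

It remains to count labels. In Localize, $K=O(\ell\min\{\kappa,1\})$ and each round queries $O(\Theta\ell)$ points. Its cost is

$$
\tilde O\Big(\Theta L+\frac{\Theta L^2}{\rho^2}\min\{L\kappa^2,\kappa,1\}\Big).
$$

The remaining steps run only if $\kappa>1/384$. Step 3 costs $\tilde O(\Theta4^JL^2/\rho^2)$. Since $P(Z_i)\le3r2^i$ for $i\le J$ and $P(R)\le5\Theta r$,

$$
\sum_iP(Z_i)r_i\le6J^2r^2+5(J+1)\Theta r^22^{-J}.
$$

Step 5 therefore costs

$$
\tilde O\Big(\Theta L\kappa+\frac{L^2\kappa^2}{\rho^2}\big(1+\Theta2^{-J}\big)\Big).\tag{9}
$$

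As $2^J$ is within a constant factor of $\kappa^{2/3}$, the total is $\tilde O(\Lambda(L))$. ∎

### B.6 Unknown Marginals

Impagliazzo et al. (2022) show that the mean of a $[0,1]$-valued function can be estimated replicably from a number of samples polynomial in the inverse tolerance, inverse replicability parameter and inverse failure probability.

Put $\gamma=\varepsilon\rho/(4L)$ and $\xi=\gamma/(8|X|)$. Estimate every $P(x)$ within $\xi$, dividing a constant fraction of the budgets $\rho$ and $\delta$ among the points. Replace estimates below $2\xi$ by zero, and normalize. When estimation succeeds, both runs obtain the same $\tilde P$. It satisfies $\|\tilde P-P\|_1\le\gamma$ and is supported on points with $P(x)\ge\xi$.

Let $\tilde D$ have marginal $\tilde P$ and the conditional labels of $D$. Its optimal error is at most $\nu+\gamma$, and its minimizer $\tilde h^*$ satisfies $d_P(\tilde h^*,h^*)\le2\nu+2\gamma$. For $r\ge\nu+\gamma+\varepsilon/2$, the $\tilde P$-ball of radius $r$ around $\tilde h^*$ lies in $B(h^*,4r)$. Its disagreement region therefore has $\tilde P$-mass at most $4\Theta r+\gamma\le5\Theta r$.

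Run Algorithm 2 on $\tilde D$ with noise bound $\nu+\gamma$, accuracy $\varepsilon/2$ and coefficient at most $5\Theta$. Its excess error under $D$ is at most $\varepsilon/2+2\gamma\le\varepsilon$. The new noise ratio is at most $2\kappa+\rho/L$, so $\Lambda$ grows by only a constant factor.

To answer a query $w$, draw $x\sim w$ and wait for $x$ in the unlabeled stream. Capping each wait at $\tilde O(1/\xi)$ examples adds only a constant fraction of $\min\{\rho,\delta\}$ to the failure probability. ∎

## C Lower Bound

### C.1 Proof of Lemma 5

For a transcript $T$, let $n_T(b)$ be the total mass that its queries put on the active arm of block $b$. When $t_b=0$, the run is independent of which arm of $b$ is active. The expected query mass on a uniformly random block is at most $n/M$, and $\Pr[t_b=0]\ge1/4$. Hence

$$
\mathbb E[n_T(b)\mid t_b=0]\le\frac{4n}{qM}.\tag{10}
$$

**Part (a).** Couple a run with $t_b=0$ to one with $t_b$ drawn conditionally on $\Gamma$, keeping everything else the same. They agree until a point of the active arm is drawn. By (10), this happens with probability at most $4n/(qM)$. By (5), their probabilities of marking $b$ differ by at least $0.8$. Thus $n\ge qM/5$.

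**Part (b).** Given the seed and the states, let $\pi_T$ be the probability of transcript $T$. Call this pair *unstable* if every $\pi_T<3/4$. Two runs then disagree with probability at least $1/4$. So for each admissible state, the seed gives an unstable pair with probability at most $4\rho$.

Set $n_0=80n/(qM)$. Define $G_b=|\partial\pi_T/\partial t_b|$ if all of the following hold, and $G_b=0$ otherwise:

- the state is admissible;
- $t_b\in(0,\tau)$ is not a multiple of $\pi/2$;
- some transcript $T$ has $1/2<\pi_T<3/4$ and $n_{T}(b)\le n_0$.

At most one transcript has probability above $1/2$, so the same $T$ serves all blocks.

*Step 1: the likely transcript must change.* Draw $b$, the seed, the active arms and the other blocks' parameters. Regard $\pi_T$ as a function of $t_b$. Independently draw $t'$ from the law of $t_b$ conditioned on $\Gamma$. Let $T_0$ be the transcript with $\pi_{T_0}(0)\ge3/4$, if there is one. By (5), (10) and Markov's inequality, we have the following bounds.

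| Event | Probability at most |
|---|---|
| The other blocks are not safe | $0.01$ |
| They are safe, but $T_0$ does not exist | $4\rho\le0.04$ |
| $n_{T_0}(b)>n_0$ | $\frac43\cdot\frac1{20}$ |
| $T_0$ marks $b$ | $\frac43\cdot0.1$ |
| $T_0$ does not mark $b$, and $\pi_{T_0}(t')>1/2$ | $2\cdot0.1$ |

These sum to less than $1/2$. Outside these events, every value of $t_b$ gives an admissible state, and $n_{T_0}(b)\le n_0$. Moreover, $\pi_{T_0}$ is continuous, piecewise smooth, and falls from at least $3/4$ to at most $1/2$. Thus $\int_0^\tau G_b\,dt_b\ge1/4$. Averaging and summing over blocks gives

$$
\frac M8\le\mathbb E\sum_{b:\,0<t_b<\tau}\frac{G_b}{p(t_b)}.\tag{11}
$$

*Step 2: it can only change slowly.* Fix the seed and a transcript $T$ with queries $w_1,w_2,\dots$. Draw independent answers to this fixed list. Then $\pi_T=\mathbb E\psi$, where $\psi\in[0,1]$ is the probability that the learner produces $T$ when fed these answers. This allows private randomness, including unlabeled data. As a function of the answers, $\psi$ does not depend on the states.

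For a block with $G_b>0$, let $x_b$ be the point whose angle $\phi$ is moving. Differentiating the product likelihood gives $\partial\pi_T/\partial t_b=\mathbb E[\psi S_b]$, where

$$
S_b=\sum_j\mathbf 1[x_j=x_b]\big(2y_j\cot\phi-2(1-y_j)\tan\phi\big).
$$

Given $x_j=x_b$, the last factor has mean $0$ and second moment $4$. Distinct blocks involve distinct points. So the $S_b$ are centered and pairwise orthogonal, with $\mathbb ES_b^2\le4n_T(b)\le4n_0$. Bessel's inequality applied to $\psi-1/2$ gives

$$
\sum_bG_b^2\le4n_0\,\mathbb E(\psi-1/2)^2\le n_0.\tag{12}
$$

*Step 3: combining the bounds.* All $G_b$ vanish unless the state is admissible and the pair is unstable. Apply Cauchy–Schwarz and (12) to (11). Then average over the seed and use Jensen's inequality:

$$
\frac M8\le4\rho\sqrt{n_0}\ \mathbb E\Big(\sum_{b:\,0<t_b<\tau}p(t_b)^{-2}\Big)^{1/2}\le4\rho\sqrt{n_0M\mathcal I}.
$$

Thus $n_0\ge M/(1024\rho^2\mathcal I)$. Substituting $n=qMn_0/80$ proves the claim. ∎

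### C.2 Proof of Theorem 2

Call a block *misjudged* if it is marked and $t_b=0$, or unmarked and $t_b\in\Gamma$.

**Part 1: a bound for every noise level.** Set

$$
k=1,\quad q=\lfloor\Theta/200\rfloor,\quad\mu=200\varepsilon/d,\quad\phi_0=0,\quad\tau=u\pi/2,\quad\Gamma=\{\tau\}.
$$

Put $K=\nu/\mu=d\kappa/200$, and first suppose $K\ge\rho$. Choose

$$
(a,u)=\begin{cases}(\min\{\lfloor K\rfloor,d\},\ 1),&K\ge1,\\(1,\ \lceil1/K\rceil),&K<1.\end{cases}
$$

With probability $\eta=a/(100d)$, let $t_b$ be uniform on $(0,\tau)$, and call the block *interior*. Otherwise let $t_b$ be uniform on $\{0,\tau\}$.

The Bayes classifier belongs to $C$. Only interior blocks contribute to its error, each by at most $\mu/u$. States with at most $a$ interior blocks are therefore admissible. By Markov's inequality, at least $a$ blocks are interior with probability at most $0.01$. This verifies the safety condition.

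Each misjudged block contributes at least $\mu/2$ to the excess error. An accurate output thus misjudges at most $d/100$ blocks. A random block is misjudged with probability at most $0.01+\delta+0.01\le0.03$. Both endpoints have probability at least $0.495$, so (5) holds.

Finally, $\mathcal I=\tau^2/\eta\le250du^2/a$ and $a/u^2\ge\frac14\min\{K^2,K,d\}$. Lemma 5 gives

$$
n=\Omega\Big(\Theta d+\frac{\Theta d^2}{\rho^2}\min\{d\kappa^2,\kappa,1\}\Big).\tag{13}
$$

If $K<\rho$, take $u=1$ and $\eta=0$. Condition (5) holds as before. Lemma 5(a) gives $\Omega(\Theta d)$, which is the dominant term of (13) in this case.

For $\kappa\le\kappa_0:=2\cdot10^4$, the bound (13) is already $\Omega(\Lambda(d))$.

**Part 2: high noise.** Suppose $\kappa>\kappa_0$. Set $u=1$, $\mu=\nu/(dk)$ and $\gamma=10^4k/\kappa$. We use two choices of the remaining parameters:

- **(i)** $q=\lfloor\Theta\rfloor$, $k=\lfloor(\kappa/\kappa_0)^{2/3}\rfloor$ and $\zeta=\pi/4$;
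- **(ii)** $q=k=1$ and $\zeta=\gamma$.

In both cases $k\gamma^2\le1/4$ and $\gamma\le\zeta$. Put

$$
\phi_0=\pi/4-\zeta,\qquad\tau=\zeta+\gamma,\qquad\Gamma=(\zeta+\gamma/2,\ \tau).
$$

Let $t_b=0$ with probability $1/2$. Let it be uniform on $(\zeta,\tau)$ with probability $1/(100k)$, and uniform on $(0,\zeta)$ otherwise. Then

$$
\mathcal I\le3\zeta^2+100k\gamma^2.
$$

Only active arms can have label $1$. The zero hypothesis therefore has error at most $M\mu=\nu$, and every state is admissible.

We check (5). Let $Y$ count the blocks with $t_b>\zeta$. The Bayes classifier labels exactly their active arms $1$. Departing from it at a point of angle $\pi/4+z$ costs $\mu|\sin2z|$. Hence the optimal error in $C$ exceeds the Bayes error by at most $2\gamma\mu(Y-d)_+$, while each misjudged block costs at least $\gamma\mu/2$. An accurate output misjudges at most

$$
\frac{2\varepsilon}{\gamma\mu}+4(Y-d)_+
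$$

blocks. The first term equals $2\cdot10^{-4}d$. For the second, integrality gives $(Y-d)_+\le Y(Y-1)/(2d)$, and $\mathbb E[Y(Y-1)]\le(d/100)^2$. The displayed quantity therefore has expectation at most $4\cdot10^{-4}d$.

The expected number of blocks with $t_b\in\Gamma$ is $d/200$, and the expected number with $t_b=0$ is larger. The learner fails with probability at most $\delta$ on every state. Both probabilities in (5) are thus at most $0.08+\delta<0.1$.

In case (i), $\mathcal I\le27$, and Lemma 5(b) gives

$$
n=\Omega(\Theta d^2k^2/\rho^2)=\Omega(\Theta d^2\kappa^{4/3}/\rho^2).
$$

In case (ii), $\mathcal I\le103\gamma^2$, and it gives $n=\Omega(d^2\kappa^2/\rho^2)$.

Choose the construction with the largest bound. Every construction has $k,q\le1/\varepsilon$ and $u\le2/\rho$, so (4) gives the stated class size. ∎

**Remark.** Part 2 also holds for the untruncated coefficient, after rescaling $\nu$ and $q$ by constants. Add a copy of $\{0,1\}^C$ with uniform total mass $\nu$ and fair-coin labels, and set $h(x)=x_h$ there. Excess errors are unchanged. Distinct hypotheses are now at distance at least $\nu/2$, so the untruncated coefficient is at most $2(q+1)$.

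### C.3 Proof of Proposition 1

Modify Algorithm 2 as follows.

- In Localize, omit the term $\min\{K,K^2\}/\sigma^2$ from $n$.
- Set $J=\lceil\log_2(\sqrt L\,r/(\varepsilon\rho))\rceil$, which is at most $H$.
- In Step 3, use $\lceil40\Theta i2^i\ell\rceil$ queries per selection.
- For Step 6, draw one shared exponential variable for every $h\in C$.

The accuracy proof of Lemma 2 does not use the omitted term. In Lemma 3, suppose the selections before $j$ succeeded. By (8), or by the initial bound, each candidate has $N(W\setminus U)\le i2^{j+1-i}r$. Then (2) gives $v\le2^j\ell/4$, with summands bounded by $1/8$. So (7) still holds, and hence so do (3) and Lemma 4.

Let $h^\circ=\mathrm{Sel}_{2\ell/\varepsilon}(\mathrm{err})$ over all of $C$, using the variables of Step 6. It depends only on $D$ and the seed. By Lemma 1(b), its error is at most $\nu+\varepsilon$ except with probability $\beta$. If this holds and the earlier stages succeed, then $h^\circ\in V$, and $h^\circ$ is the ideal choice of Step 6. Each run therefore returns $h^\circ$ except with probability $5\beta H^2+\beta+3\sigma\le\rho/2$. Accuracy follows as in Theorem 1.

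The stages before Step 5 cost $\tilde O(\Theta L2^J)$ labels. Adding (9), with $2^J$ of order $\sqrt L\,\kappa/\rho$, gives the claimed bound. ∎
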